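# Private Quasi-Concave Optimization Needs $2^{\log^* T}$ Records, Even for a Known Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Lyu, Nelson, Sarlós and Stemmer showed that private quasi-concave optimization over $T$ solutions has additive error $\tilde\Theta(2^{\log^*T})$. Their lower bound concerns optimizers that see only the scores of the actual dataset. For the very score used in its proof, an algorithm that reads the records needs just $\tilde O(\log^*T)$ of them. We ask whether reading the records always helps in this way, and show that it does not. We construct a fixed, public score on datasets of $n$ records for which every approximate-private algorithm has error $\Omega(\min\{n,2^{\log^*T}\})$. The sample complexity of optimizing a known score is therefore $\tilde\Theta(2^{\log^*T})$, where the previous lower bound was $\Omega(\log^*T)$. The construction also closes the corresponding exponential gap for privately evaluating monotone statistics. Finally, the same rate governs a natural task: privately finding a number inside the spectrum of the second-moment matrix of $n$ integer vectors becomes possible at dimension $\tilde\Theta(2^{\log^*n})$. Our main tool is the iterated $\mathbb Z_2$-homology cover of a graph.

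## 1 Introduction

Many private algorithms contain a step that searches an ordered set for a solution of high quality. Beimel, Nissim and Stemmer [BNS13] isolated this step as *private quasi-concave optimization*. It has since been used for learning thresholds and halfspaces [BNS13, BMNS19] and for evaluating black-box functions [AAS26]. We study how many records it requires.

A *dataset* is a multiset of records from a universe $\mathcal U$. For datasets of equal size, $d(D,D')$ is the number of records that must be replaced to turn $D$ into $D'$.

**Definition 1.1 ([DMNS06]).** Distributions $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(F)\le e^\varepsilon P'(F)+\delta$ and $P'(F)\le e^\varepsilon P(F)+\delta$ for all events $F$. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private (DP)* if $\mathcal A(D)$ and $\mathcal A(D')$ are $(\varepsilon,\delta)$-indistinguishable whenever $d(D,D')=1$.

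**Definition 1.2.** A *score on $n$ records* is a real function $f(D,y)$, defined for all datasets $D$ of size $n$ and all $y\in[T]$, with two properties.

- *Sensitivity one:* $|f(D,y)-f(D',y)|\le d(D,D')$.
- *Quasi-concavity:* $f(D,y)\ge\min\{f(D,x),f(D,z)\}$ whenever $x\le y\le z$.

The *error* of a solution $y$ on $D$ is $\max_z f(D,z)-f(D,y)$.

Error $2n$ can be achieved without looking at the data. The *sample complexity* is the size from which the error can be made a small constant fraction of $n$. In the introduction we treat $\varepsilon$ and $\delta$ as suitably small and suppress the dependence on them.

There are two ways in which an optimizer might access its input.

1. **Through the scores only.** The optimizer receives the vector $f(D,\cdot)$ and must be private for every $f$. The general-purpose algorithms of [BNS13, CLNSS23] are of this kind.
2. **Through the records.** The optimizer receives $D$ and knows $f$. It may inspect individual records and evaluate $f$ on other datasets, and it has to be private only for this $f$. Anyone solving a concrete problem has this access.

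### 1.1 What is known about the two kinds of access

Cohen et al. [CLNSS23] determined the error in the first model to be $\tilde\Theta(2^{\log^*T})$. Their lower bound uses the *interior point problem* of Bun et al. [BNSV15], which asks for a number between $\min D$ and $\max D$, given $D\in[T]^n$. An optimizer that sees only the scores must behave similarly on any two datasets whose cumulative counts differ by at most one, even if they share no record. Cohen et al. call this requirement *cumulative DP*, and show that under it the interior point problem needs $\tilde\Omega(2^{\log^*T})$ points.

This argument says nothing about the second model.

**Example 1.3.** The score behind that lower bound is
$$f(D,y)=\min\big\{|\{x\in D:x\le y\}|,\ |\{x\in D:x\ge y\}|\big\}.$$
The interior point algorithm of the same paper reads the records. Applied to the middle $\tilde O(\log^*T)$ records of $D$, it optimizes this score with error $\tilde O(\log^*T)$.

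Nissim, Tsfadia and Yan [NTY25] obtained a dependence of $\tilde O(\log^*T)$ for every score that is well approximated on random subsamples. This includes the scores used for center points and halfspaces. It is natural to wonder whether the exponential is merely the cost of not looking at the records:

> *Can every known score be optimized privately from $\mathrm{poly}(\log^*T)$ records?*

To our knowledge, the best lower bound for a known score has been the $\Omega(\log^*T)$ of [BNSV15].

### 1.2 Privately evaluating monotone statistics

The same gap arises in a related problem. A statistic $\theta$, which maps datasets of any size to $[T]$, is *monotone* if $S\subseteq D$ implies $\theta(S)\le\theta(D)$. A number $y$ is a *depth-$\lambda$ estimate* of $\theta(D)$ if
$$\min\{\theta(S):S\subseteq D,\ |D\setminus S|\le\lambda\}\ \le\ y\ \le\ \theta(D).$$
Its inaccuracy can then be explained by the deletion of $\lambda$ records.

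The shifted inverse mechanism of Fang, Dong and Yi [FDY22] achieves depth $O(\log T)$ with pure privacy. Linder, Raskhodnikova, Smith and Steinke [LRSS25] achieve depth $2^{O(\log^*T)}$ with approximate privacy, and use this to evaluate untrusted black-box functions. Subsequent work studies query complexity [BLMS26] and higher dimensions [AAS26].

The statistic $\theta=\max$ shows that depth $\Omega(\log^*T)$ is necessary. The lower bound of [CLNSS23] does not apply, because the algorithm is free to evaluate $\theta$ on individual subsets of the data.

### 1.3 Our contributions

Our main result answers the question in the negative.

**Theorem 1.4 (Informal version of Theorem 3.6).** *For every $n$ and $T$ there is a score on $n$ records for which every approximate-private algorithm has error $\Omega(\min\{n,2^{\log^*T}\})$.*

The algorithm may be tailored to the score and computationally unbounded. The bound is tight for every $n$ up to a factor of $O((\log^*T)^2)$, so the sample complexity is $\tilde\Theta(2^{\log^*T})$. The same construction settles the depth needed for monotone statistics.

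**Theorem 1.5 (Informal version of Theorem 3.7).** *The optimal depth for privately evaluating a monotone statistic is $\tilde\Theta(2^{\log^*T})$. Moreover, if $\varepsilon$ is a small constant and $n$ is at most a small multiple of $2^{\log^*T}$, then even depth $0.99n$ is unattainable.*

For comparison, sample-and-aggregate [NRS07] needs only $\tilde O(\log^*T)$ records, but evaluates $\theta$ on parts that hold a vanishing fraction of them. Theorem 1.5 shows that retaining one percent of the data costs exponentially more.

These hard instances are built for the purpose. The rate also occurs in an ordinary problem of linear algebra.

**Theorem 1.6 (Informal version of Theorem 4.1).** *Given $z_1,\dots,z_n\in\{-n,\dots,n\}^d$, consider the task of privately outputting a number between the smallest and largest eigenvalues of $\sum_i z_iz_i^\top$. The dimension $d$ at which this becomes possible is $\tilde\Theta(2^{\log^*n})$.*

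If every $z_i$ lies on a coordinate axis, this is the usual interior point problem on the $d$ diagonal entries, and $d=\tilde O(\log^*n)$ suffices. In Theorem 1.6 the number of records is much larger than the error. We do not know a natural score that is hard with as few records as in Theorem 1.4.

#### 1.3.1 Graphs in which every answer is valid on a forest

We first obtain the hardness of cumulative DP on a graph of *bounded degree*. We label the vertices of a regular graph by lists of $r$ points, so that neighbors have cumulatively adjacent labels. We arrange that, for each $y$, the vertices that accept $y$ as an interior point induce a forest. Since forests have few edges, two neighbors can rarely give the same valid answer, which contradicts privacy.

To construct such graphs, we show that passing to the $\mathbb Z_2$-homology cover doubles $r$ and preserves the degree, at the cost of one exponential in size. The doubling follows the recursion of [BNSV15, CLNSS23], which replaces a point by points that agree with a hidden random string up to that depth. In our version, connected components of the cover take the place of the random string.

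Several ingredients come from metric geometry. Cumulative adjacency is, up to ties, the adjacency of Kalton's interlacing graphs [Kal07]. Arzhantseva, Guentner and Špakula [AGS12] used iterated homology covers to build a space that embeds coarsely in Hilbert space but lacks Yu's property A. Our counting argument for forests is close to Willett's proof that graphs of large girth lack that property [Wil11].

#### 1.3.2 From graphs to datasets

Next we encode vertices as datasets. Crossing an edge should change few records, distant vertices should have distant encodings, and the encoding should give the algorithm no extra help. Storing the vertex in one record violates the second requirement. Storing the last few vertices of a walk violates the third, because an ordinary interior point algorithm can be run on the medians of their labels.

We encode a vertex by the parities with which a long walk to it has used each edge. This is one more homology cover, in the form used for embeddings into $\ell_1$ [AGS12, Ost12]. It has one bit per edge, which is far too many records. We therefore color the edges and pack all bits of a color into one record. Distances survive if every long path sees many colors. Because the degree is bounded, the Lovász Local Lemma provides such a coloring with only $O(r)$ colors, much as it does for nonrepetitive colorings [AGHR02].

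### 1.4 Paper structure

Section 2 constructs the labeled graphs. Section 3 turns them into datasets and proves Theorems 1.4 and 1.5. Section 4 treats eigenvalues.

## 2 Thickets

**Notation.** We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most $1$. Two sorted lists $x_1\le\dots\le x_r$ and $x'_1\le\dots\le x'_r$ *interlace* if
$$x_k\le x'_{k+1}\quad\text{and}\quad x'_k\le x_{k+1}\qquad\text{for all }k<r.$$
This is equivalent to the cumulative adjacency of [CLNSS23]. Graphs are finite and simple. A walk is *non-backtracking* if it never immediately returns along the edge it has just used. In a forest, every such walk is a simple path.

**Definition 2.1.** Let $r\ge2$. A *$(\Delta,r,T)$-thicket* is a $\Delta$-regular graph $G=(V,E)$ in which each vertex $v$ has a label $x_1(v)\le\dots\le x_r(v)$ with entries in $[T]$, such that:

1. The labels of adjacent vertices interlace.
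2. For every integer $y$, the set $S_y=\{v:x_1(v)\le y\le x_r(v)\}$ induces a forest.

We write $\operatorname{core}(v)=[x_2(v),x_{r-1}(v)]$.

**Example 2.2.** In the complete bipartite graph $K_{\Delta,\Delta}$, label the $i$th left vertex by $(i,i)$ and every right vertex by $(1,\Delta)$. Adjacent labels interlace, and each nonempty $S_y$ induces a star. This is a $(\Delta,2,\Delta)$-thicket.

### 2.1 Thickets rule out privacy

**Lemma 2.3.** *Assign to each vertex $v$ of a $(\Delta,r,T)$-thicket a distribution $P_v$ on the integers. Suppose that $P_u$ and $P_v$ are $(\varepsilon,\delta)$-indistinguishable for every edge $uv$. Then some vertex $u$ satisfies*
$$P_u(\operatorname{core}(u))\le \frac{2e^\varepsilon}{\Delta}+\delta .$$

*Proof.* Define the overlap of an edge by
$$o(uv)=\sum_{y:\ u,v\in S_y}\min\{P_u(y),P_v(y)\}.$$
For a fixed $y$, root each tree of the forest induced by $S_y$, and charge each of its edges to the child endpoint. No vertex is charged twice, so $y$ contributes at most $\sum_vP_v(y)$ to the sum of all overlaps. That sum is therefore at most $|V|$. Since $|E|=\Delta|V|/2$, some edge $uv$ has $o(uv)\le2/\Delta$.

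If $y\in\operatorname{core}(u)$, then $x_1(v)\le x_2(u)\le y\le x_{r-1}(u)\le x_r(v)$, so $u,v\in S_y$. Split the integers of $\operatorname{core}(u)$ into the set $F_1$ on which $P_u(y)\le P_v(y)$ and the remainder $F_2$. Then
$$P_u(\operatorname{core}(u))\le P_u(F_1)+e^\varepsilon P_v(F_2)+\delta\le e^\varepsilon o(uv)+\delta.\qquad\square$$

### 2.2 The doubling step

**Lemma 2.4 (Doubling lemma).** *If $G=(V,E)$ is a $(\Delta,r,T)$-thicket, then there is a $(\Delta,\,2r,\,2T|V|2^{|E|})$-thicket with $|E|2^{|E|}$ edges.*

*Proof.* We define a graph, a hierarchy of its subgraphs, and the new labels. We then check the two properties.

**The graph.** The graph $\tilde G$ has vertex set $V\times\mathbb F_2^E$. For every edge $e=uv$ and every $a\in\mathbb F_2^E$, join $(u,a)$ to $(v,a+\mathbf 1_e)$. We write $\tilde v$ for a vertex whose first component is $v$, and call the coordinates of its second component its *bits*.

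The projection $\tilde v\mapsto v$ maps the neighbors of $\tilde v$ bijectively to those of $v$. Thus $\tilde G$ is $\Delta$-regular, and non-backtracking walks project to non-backtracking walks. Bit $e$ changes exactly when the projected walk crosses $e$.

**The hierarchy.** For $y\in[T]$, let $R_y=\{v:x_r(v)\ge y\}$, so that $V=R_1\supseteq R_2\supseteq\cdots$. A *node of depth $y$* is a pair $(y,C)$, where $C$ is a connected component of the subgraph of $\tilde G$ induced by $R_y\times\mathbb F_2^E$. For $y>1$, its parent is the node $(y-1,C')$ with $C'\supseteq C$.

The nodes form a collection of rooted trees of total size at most $T|V|2^{|E|}$. Traverse them depth-first, and let $\operatorname{in}(N)<\operatorname{out}(N)$ be the times at which node $N$ is entered and left. These are integers in $[2T|V|2^{|E|}]$. The intervals $[\operatorname{in}(N),\operatorname{out}(N)]$ are nested along each path from a root, and disjoint for unrelated nodes.

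**The labels.** A vertex $\tilde v$ belongs to exactly one node of each depth $y\le x_r(v)$. Let $N_k(\tilde v)$ be its node of depth $x_k(v)$. The label of $\tilde v$ is the list
$$\operatorname{in}(N_1(\tilde v))\le\dots\le\operatorname{in}(N_r(\tilde v))\le\operatorname{out}(N_r(\tilde v))\le\dots\le\operatorname{out}(N_1(\tilde v)).$$

**Property 1.** Let $\tilde u$ and $\tilde v$ be adjacent. At each depth up to $\min\{x_r(u),x_r(v)\}$ they belong to the same node. Hence all the nodes $N_k(\tilde u)$ and $N_k(\tilde v)$ lie on one path from a root. Along this path, entry times increase, exit times decrease, and all entries precede all exits. Interlacing in $G$ therefore gives, for $k<r$,
$$\operatorname{in}(N_k(\tilde u))\le\operatorname{in}(N_{k+1}(\tilde v)),\qquad \operatorname{out}(N_{k+1}(\tilde u))\le\operatorname{out}(N_k(\tilde v)).$$
We also have $\operatorname{in}(N_r(\tilde u))\le\operatorname{out}(N_r(\tilde v))$. These inequalities, together with those obtained by exchanging $\tilde u$ and $\tilde v$, say that the new labels interlace.

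**Property 2.** Fix an integer $t$, and let $\tilde S_t$ be the corresponding set for the new labels. We may assume it is nonempty. The nodes whose intervals contain $t$ form a path $(1,C_1),\dots,(p,C_p)$, and $\tilde v\in\tilde S_t$ exactly when $N_1(\tilde v)$ is on this path. For such a vertex put
$$\ell(\tilde v)=\max\{y\le p:\tilde v\in C_y\}.$$
Then $x_1(v)\le\ell(\tilde v)\le x_r(v)$, that is,
$$v\in S_{\ell(\tilde v)}.\tag{1}$$

Suppose that $\tilde S_t$ contains a cycle, and let $y$ be the minimum of $\ell$ on it. There are two cases.

*Case 1: $\ell=y$ on the whole cycle.* By (1), the cycle projects to a closed non-backtracking walk in $S_y$. This is impossible in a forest.

*Case 2: $\ell>y$ somewhere on the cycle.* Then the cycle has consecutive vertices $\tilde w_0,\tilde w_1,\dots,\tilde w_{s+1}$, with $s\ge1$, such that $\ell=y$ at $\tilde w_1,\dots,\tilde w_s$ and $\ell>y$ at both ends. The ends may coincide, and both lie in $C_{y+1}$.

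The vertex $\tilde w_1$ is adjacent to the component $C_{y+1}$ but is not in it. Therefore $w_1\notin R_{y+1}$, which means $x_r(w_1)\le y$. It follows that
$$x_1(w_0)\le x_2(w_1)\le y<x_r(w_0),$$
so $w_0\in S_y$. In the same way, $w_{s+1}\in S_y$. Together with (1), this shows that $w_0,\dots,w_{s+1}$ is a non-backtracking walk in a forest, and hence a simple path. It crosses the edge $e=w_0w_1$ exactly once, so $\tilde w_0$ and $\tilde w_{s+1}$ differ in bit $e$.

On the other hand, these two vertices are joined by a walk inside $C_{y+1}$. The projection of that walk stays in $R_{y+1}$, so it avoids $w_1$ and never crosses $e$. The two vertices therefore agree in bit $e$, a contradiction. $\square$

### 2.3 Thickets with long labels

**Theorem 2.5.** *Let $\Delta\ge7$ and $h=\log^*T-\log^*\Delta-3\ge0$. There is a connected $(\Delta,2^{h+1},T)$-thicket with $2^{|E|}\le T$.*

*Proof.* Apply Lemma 2.4 to Example 2.2 a total of $h$ times. After $i$ applications, the number of edges and all label entries are at most $B_i$, where $B_0=\Delta^2$ and $B_{i+1}=2B_i^2\,2^{B_i}$. We have $2B_0\le2^\Delta$. Since $B_i\ge8$, we also have $2B_{i+1}\le2^{2B_i}$. Thus
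$$\log^*(2B_h)\le h+\log^*\Delta+1=\log^*T-2,$$
which implies $2^{2B_h}<T$. Finally, any connected component of a thicket is a thicket. $\square$

## 3 Lower Bounds with Few Records

In this section we encode a thicket by a family of small datasets, and derive a hard score and a hard statistic from the family.

### 3.1 Preliminaries

We use two standard facts. The first follows by applying Definition 1.1 repeatedly.

**Lemma 3.1 (Group privacy).** *If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $d(D,D')\le K$, then $\mathcal A(D)$ and $\mathcal A(D')$ are $(K\varepsilon,\ \delta e^{K\varepsilon}/\varepsilon)$-indistinguishable.*

**Lemma 3.2 (Lovász Local Lemma; see [AS16]).** *Consider finitely many events, each of probability at most $p$ and each mutually independent of all but at most $b$ of the others. If $ep(b+1)\le1$, then with positive probability none of them occurs.*

The next result is needed only for the matching upper bounds.

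**Theorem 3.3 ([CLNSS23, Theorem 4.2]).** *For $\varepsilon,\delta\in(0,1)$, there is a length*
$$r^*=O\!\left(2^{\log^*T}\,\frac{\log^*T\,(\log^*T+\log(1/\delta))}{\varepsilon}\right)$$
*and an algorithm on sorted lists in $[T]^{r^*}$ that outputs an interior point with probability at least $9/10$. Its outputs on interlacing lists are $(\varepsilon,\delta)$-indistinguishable. Consequently, every score can be optimized under $(\varepsilon,\delta)$-DP with error $O(r^*)$.*

**Parameters.** For the rest of the section, fix $\varepsilon\in(0,1]$, $\delta\ge0$ and integers $\Delta,T$ such that
$$\Delta\ge900,\qquad\delta\le\varepsilon/\Delta,\qquad\log^*T\ge\log^*\Delta+4.$$
Our bounds are stated in terms of
$$\Lambda=2^{\log^*T-\log^*\Delta}\cdot\frac{\ln\Delta}{\varepsilon}.$$
The choice $\Delta=900$ gives $\Lambda\ge0.4\cdot2^{\log^*T}/\varepsilon$. For smaller $\delta$, one may take $\Delta$ as large as $\varepsilon/\delta$.

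Call a pair $(n,\lambda)$ with $n\ge1$ *admissible* if one of the following holds.

- **(A)** $\lambda=\lfloor c\min\{n,\Lambda\}\rfloor$, where $c=e^{-17}$.
- **(B)** $\lambda=\lfloor(1-\gamma)n\rfloor$ and $n\le\gamma\Lambda/128$, for some $\gamma\in[16\varepsilon,1)$.

In both cases $\lambda<n$. We have not optimized the constants.

Let $G=(V,E)$ and $h\ge1$ be as in Theorem 2.5, and set
$$\rho=2^{h-1},\qquad K=\left\lfloor\frac{\ln\Delta}{2\varepsilon}\right\rfloor,\qquad m=K\rho.$$
The labels have length $r=4\rho$. Since $K\ge\ln\Delta/(4\varepsilon)$, we have
$$m\ge\Lambda/64,\qquad \Delta^{2\rho}\le e^{8\varepsilon m},\qquad e^{K\varepsilon}\le\sqrt\Delta.\tag{2}$$

### 3.2 The hard datasets

**Lemma 3.4.** *Let $(n,\lambda)$ be admissible. Each edge $e$ can be given a nonempty set $\chi(e)\subseteq[n]$ of at most $K$ colors, so that every simple path with $\rho$ edges carries more than $\lambda$ distinct colors.*

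*Proof.* The claim is immediate for $\lambda=0$, so let $\lambda\ge1$. Draw $K$ independent uniform colors for each edge. A given path carries at most $\lambda$ colors with probability at most
$$p=\binom n\lambda\Big(\frac\lambda n\Big)^m.$$
In case (A), we have $\lambda\le m/2$ and $\lambda/n\le e^{-17}$, so
$$p\le e^\lambda(\lambda/n)^{m-\lambda}\le e^{m/2-17m/2}\le e^{-8\varepsilon m}.$$
In case (B), we have $n\le\gamma m/2$, so
$$p\le2^ne^{-\gamma m}\le e^{-\gamma m/2}\le e^{-8\varepsilon m}.$$
In either case, (2) gives $p\le\Delta^{-2\rho}$.

An edge lies on at most $\rho\Delta^{\rho-1}$ of the paths. Each path therefore shares an edge with at most $\rho^2\Delta^{\rho-1}$ paths, counting itself. Since $e\rho^2\Delta^{\rho-1}\le\Delta^{2\rho}$, Lemma 3.2 applies. $\square$

**The encoding.** Fix such a coloring and a vertex $v_0$. View $a\in\mathbb F_2^E$ as a set of edges, and let $\partial a\in\mathbb F_2^V$ indicate the vertices of odd degree in $a$. Put
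$$A_v=\{a:\partial a=\mathbf 1_{v_0}+\mathbf 1_v\}.$$
These sets are disjoint, and they are nonempty because $G$ is connected. For an edge $e=uv$, the map $a\mapsto a+\mathbf 1_e$ is a bijection from $A_u$ to $A_v$.

For $a\in A_v$, let $D(a)$ be the dataset of $n$ records whose $i$th record is
$$\big(i,\ (a_e)_{e:\ i\in\chi(e)}\big).$$
Since $2^{|E|}\le T$, we can take the universe to be $\mathcal U=[n]\times[T]$. Let $\mathcal C$ be the family of all these datasets.

Every edge has a color, so $D(a)$ determines $a$, and hence $v$. We may therefore define $\theta(D(a))=x_{2\rho}(v)$, the median of the label of $v$. For $D\in\mathcal C$, let $I(D)$ be the smallest interval that contains
$$\{\theta(D'):D'\in\mathcal C,\ d(D,D')\le\lambda\}.$$

**Lemma 3.5.** *For every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ with real outputs, there is a dataset $D\in\mathcal C$ such that $\Pr[\mathcal A(D)\in I(D)]\le3/\sqrt\Delta\le1/10$.*

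*Proof.* We first show that
$$I(D(a))\subseteq\operatorname{core}(v)\qquad\text{for all }a\in A_v.\tag{3}$$
Let $a'\in A_{v'}$ satisfy $d(D(a),D(a'))\le\lambda$. If $v'\ne v$, then $v$ and $v'$ are the only vertices of odd degree in $a+a'$, so $a+a'$ contains a simple path between them. For every color $i$ on this path, the $i$th records of $D(a)$ and $D(a')$ differ. By Lemma 3.4, the path has fewer than $\rho$ edges.

Thus $v$ and $v'$ are at some distance $s\le\rho-1$. Applying interlacing $s$ times gives
$$x_2(v)\le x_{2\rho-s}(v)\le x_{2\rho}(v')\le x_{2\rho+s}(v)\le x_{r-1}(v),$$
which proves (3).

Now let $P_v$ be the distribution of $\mathcal A(D(a))$, rounded to the nearest integer, for a uniformly random $a\in A_v$. For an edge $e=uv$, couple $a\in A_u$ with $a+\mathbf 1_e\in A_v$. The two datasets differ only in the at most $K$ records indexed by $\chi(e)$. By Lemma 3.1 and (2), the distributions $P_u$ and $P_v$ are $(\ln\sqrt\Delta,\ 1/\sqrt\Delta)$-indistinguishable.

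Lemma 2.3 now gives a vertex $u$ with $P_u(\operatorname{core}(u))\le3/\sqrt\Delta$. Rounding cannot move a point out of $\operatorname{core}(u)$. The claim follows from (3) by averaging over $a\in A_u$. $\square$

### 3.3 Quasi-concave optimization

**Theorem 3.6.** *Let $(n,\lambda)$ be admissible. There is a score $f$ on $n$ records, with values in $\{0,\dots,n\}$, such that every $(\varepsilon,\delta)$-DP algorithm has error at least $\lambda+1$ with probability at least $9/10$ on some dataset.*

*In particular, for $\delta\le\varepsilon/900$ and $\log^*T\ge8$, error $\Omega(\min\{n,\ 2^{\log^*T}/\varepsilon\})$ is unavoidable.*

*Proof.* We use a version of the inverse sensitivity score of $\theta$ (see [AD20]). For any dataset $D$ of size $n$, define
$$g^-(D,y)=\min\{d(D,D'):D'\in\mathcal C,\ \theta(D')\le y\},$$
$$g^+(D,y)=\min\{d(D,D'):D'\in\mathcal C,\ \theta(D')\ge y\},$$
where an empty minimum equals $n$. Let
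$$f(D,y)=n-\max\{g^-(D,y),\,g^+(D,y)\}.$$
By the triangle inequality, $f$ has sensitivity one. As functions of $y$, $g^-$ is non-increasing and $g^+$ is non-decreasing. Hence $f(D,\cdot)$ is quasi-concave for every $D$, whether or not $D\in\mathcal C$.

For $D\in\mathcal C$ we have $f(D,\theta(D))=n$. If $y$ has error at most $\lambda<n$, then $g^-(D,y)$ and $g^+(D,y)$ are both at most $\lambda$, so $y\in I(D)$. The theorem follows from Lemma 3.5. $\square$

Theorem 3.3 and the trivial bound give error $O(\min\{n,r^*\})$ for every score. For fixed $\varepsilon$ and $\delta$, this is within a factor of $O((\log^*T)^2)$ of Theorem 3.6.

### 3.4 Monotone statistics

**Theorem 3.7.**

1. *Let $(n,\lambda)$ be admissible. There is a monotone statistic with values in $[T]$ for which every $(\varepsilon,\delta)$-DP algorithm, on some dataset of size $n$, returns a depth-$\lambda$ estimate with probability at most $1/10$.*
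2. *For $\delta>0$, every monotone statistic with values in $[T]$ has an $(\varepsilon,\delta)$-DP algorithm that returns a depth-$r^*$ estimate with probability at least $9/10$.*

*Proof.* For the first part, define on all datasets $S$
$$\hat\theta(S)=\min\big(\{\theta(D'):D'\in\mathcal C,\ S\subseteq D'\}\cup\{T\}\big).$$
Enlarging $S$ shrinks the set being minimized, so $\hat\theta$ is monotone. Suppose that $S\subseteq D\in\mathcal C$ and $|D\setminus S|\le\lambda$. Then $\hat\theta(S)=\theta(D')$ for some $D'\in\mathcal C$ that contains $S$, and $d(D,D')\le\lambda$. Hence $\hat\theta(S)\in I(D)$. Every depth-$\lambda$ estimate of $\hat\theta(D)$ therefore lies in $I(D)$, and Lemma 3.5 applies.

The second part combines the reduction of [FDY22, LRSS25] with Theorem 3.3. For a monotone statistic $\phi$, let $q_k(D)$ be the minimum of $\phi(S)$ over all $S\subseteq D$ with $|D\setminus S|\le k$. If $d(D,D')=1$, then $q_{k+1}(D)\le q_k(D')$, since we can additionally delete the differing record from the minimizing subset of $D'$. Thus the sorted lists $(q_{r^*-1},\dots,q_0)$ of neighboring datasets interlace. An interior point of this list is a depth-$r^*$ estimate. $\square$

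Theorem 1.5 follows from case (A), and from case (B) with $\gamma=0.01$.

**Remark 3.8.** An algorithm that is $(\varepsilon,\delta)$-DP for insertions and deletions is $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP for replacements. Both lower bounds therefore hold in that model too, after this change of parameters.

## 4 The Interior Point Problem for Eigenvalues

In this section a dataset $D$ consists of $n$ vectors in $\{-n,\dots,n\}^d$, and $\Sigma(D)=\sum_{z\in D}zz^\top$. An algorithm *succeeds* if it outputs a number between the smallest and largest eigenvalues of $\Sigma(D)$.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/10]$, and let $n$ be sufficiently large.*

1. *If $d\ge C\,2^{\log^*n}(\log^*n)^2$, where $C$ depends only on $\varepsilon$ and $\delta$, then some $(\varepsilon,\delta)$-DP algorithm succeeds with probability at least $9/10$ on every dataset.*
2. *If $d\le2^{\log^*n-10}$, then every $(\varepsilon,\delta)$-DP algorithm succeeds with probability less than $1/4$ on some dataset.*

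We rely on the classical description of rank-one updates.

**Lemma 4.2 ([HJ13, Section 4.3]).** *Let $X$ be a real symmetric matrix with eigenvalues $s_1\le\dots\le s_d$. A sorted list $t$ is the spectrum of $X+pp^\top$ for some real vector $p$ if and only if*
$$s_1\le t_1\le s_2\le\dots\le s_d\le t_d.$$

### 4.1 Upper bound

If $d>n$, then $0$ is always an eigenvalue and can be output. Assume $d\le n$. At most $d(2n^3+1)^{d^2}$ numbers can occur as eigenvalues, and they form a public ordered domain whose size has iterated logarithm at most $\log^*n+O(1)$.

For neighboring datasets, $\Sigma(D)$ and $\Sigma(D')$ are rank-one updates of a common matrix. By Lemma 4.2, their spectra interlace. Running the algorithm of Theorem 3.3 on the $r^*$ smallest eigenvalues proves the first part of Theorem 4.1.

### 4.2 Lower bound

We realize each label of a thicket as the spectrum of a randomly rotated matrix. We then pad the dataset so that any required rank-one change amounts to replacing one record. Bounded degree is not essential here, and the cumulative-DP lower bound of [CLNSS23] could replace our thickets at a small loss.

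Let $T=\lfloor\log_2\log_2n\rfloor$, and take the thicket of Theorem 2.5 with $\Delta=100$. Its labels have length $r=2^{\log^*T-6}\ge2^{\log^*n-9}$, so $d\le r-2\le T$. Put
$$s(v)=(x_2(v),\dots,x_{d+1}(v)).$$
These lists interlace along edges, and their entries lie in $\operatorname{core}(v)$. Set $M=T^{10}$ and $W=T^{15}$, and let $\mathcal P$ be the set of integer vectors in $[-MT,MT]^d$.

> **The random dataset $D_v$.**
>
> 1. Let $X=O\operatorname{diag}(s(v))O^\top$, where $O$ is a Haar-random orthogonal matrix.
> 2. Let $H=\lfloor M^2X\rfloor+U$. The floor is entrywise, and $U$ is symmetric with independent uniform entries from $[W]$ on and above the diagonal.
> 3. For each $z\in\mathcal P$, independently draw $N_z$ uniformly from $[M]$ and insert $N_z$ copies of $z$.
> 4. Let $Y=QI+H-\sum_zN_zzz^\top$, for the public integer $Q$ specified below. For $i<j$, insert $|Y_{ij}|$ copies of $e_i+\operatorname{sign}(Y_{ij})e_j$. For each $i$, insert $Y_{ii}-\sum_{j\ne i}|Y_{ij}|$ copies of $e_i$.
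> 5. Insert zero vectors until there are $n$ records.

The entries of $H-\sum_zN_zzz^\top$ are bounded in absolute value by a fixed integer $B=T^{O(T)}$. We take $Q=dB$, which makes all multiplicities in Step 4 nonnegative. Steps 3 and 4 insert $T^{O(T)}\le2^{2^T}\le n$ records, all with entries bounded by $MT\le n$. Thus $D_v$ is a valid dataset. The records of Step 4 contribute exactly $Y$, so
$$\Sigma(D_v)=QI+H.$$

**Claim 4.3.** *For every edge $uv$, the datasets $D_u$ and $D_v$ can be coupled so that $d(D_u,D_v)\le1$ with probability at least $0.99$.*

*Proof.* Let $t$ be the coordinatewise maximum of $s(u)$ and $s(v)$. By interlacing, $t$ satisfies the condition of Lemma 4.2 with respect to both lists. Hence there are vectors $p_0,q_0$ and an orthogonal matrix $O_0$ with
$$\operatorname{diag}(s(u))+p_0p_0^\top=O_0\big(\operatorname{diag}(s(v))+q_0q_0^\top\big)O_0^\top.$$
Comparing traces gives $\|p_0\|^2=\sum_k(t_k-s_k(u))\le t_d-s_1(u)\le T$, and likewise $\|q_0\|^2\le T$.

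In Step 1, use $O$ for $u$ and $OO_0$ for $v$. Both are Haar-distributed, and
$$X_v=X_u+pp^\top-qq^\top$$
for vectors $p,q$ of norm at most $\sqrt T$. Condition on $O$.

Round $Mp$ and $Mq$ toward zero to obtain $\bar p,\bar q\in\mathcal P$. Each entry of $\bar p\bar p^\top$ is within $2M\sqrt T$ of the corresponding entry of $M^2pp^\top$, and similarly for $q$. The symmetric integer matrix
$$\Xi=\lfloor M^2X_v\rfloor-\lfloor M^2X_u\rfloor-\bar p\bar p^\top+\bar q\bar q^\top$$
therefore has entries of absolute value at most $5M\sqrt T$.

Shifting the uniform distribution on $[W]$ by an integer $k$ changes it by at most $|k|/W$ in total variation, and similarly for $[M]$. We can thus couple Steps 2 and 3 so that
$$U_v=U_u-\Xi\qquad\text{and}\qquad N^v=N^u+\mathbf 1_{\bar p}-\mathbf 1_{\bar q},$$
except with probability at most $5d^2M\sqrt T/W+2/M\le0.01$.

When these equalities hold, $H_v=H_u+\bar p\bar p^\top-\bar q\bar q^\top$, and so $Y_v=Y_u$. Steps 4 and 5 then insert the same records in both datasets. Hence $D_v$ arises from $D_u$ by replacing one copy of $\bar q$ with $\bar p$. $\square$

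*Proof of Theorem 4.1, second part.* Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, and let $P_v$ be the distribution of the integer nearest to $(\mathcal A(D_v)-Q)/M^2$. By Claim 4.3, adjacent vertices have $(\varepsilon,\delta+0.01)$-indistinguishable distributions.

In operator norm, $\|H-M^2X\|\le dW<M^2/2$. Every eigenvalue of $H/M^2$ is therefore at distance less than $1/2$ from the interval $[x_2(v),x_{d+1}(v)]$. So whenever $\mathcal A$ succeeds on $D_v$, the rounded output lies in $\operatorname{core}(v)$.

By Lemma 2.3, there is a vertex $u$ for which $\mathcal A$ succeeds on $D_u$ with probability at most
$$\frac{2e}{100}+\delta+0.01<\frac14.$$
The same bound holds for some fixed outcome of $D_u$. $\square$
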